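\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{The Macroscopic Limit of Lloyd's Coverage Algorithm\\
and the Failure of Zador's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

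\begin{document}
\maketitle

\begin{abstract}
This paper determines how a large crystalline swarm moves under the
classical Lloyd algorithm, on a periodic domain of dimension $d=2$ or
$3$. For every smooth positive target density $\rho$, we prove that the
iterates of $N$ agents converge, on the scale of $N^{2/d}$ steps, to the
solution of an explicit quasilinear parabolic system. Near coercive
equilibria the convergence of the agent distribution is uniform in time.
The limit describes an elastic solid, whose velocity depends on the
shape of the Voronoi cells as well as on their size. We deduce that, for
every such target, no evolution law on the space of probability measures
describes the algorithm at large scales. We also show that Zador's law,
by which optimal configurations have density proportional to
$\rho^{d/(d+2)}$, fails for local minimizers. For every nonconstant
target close to uniform there are swarms that start at Zador's density
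and leave it permanently. In the plane they settle at the exponent
$5/13$, to first order, instead of $1/2$. For nonconstant planar targets
that depend on one coordinate and vary by at most a factor of three, we
find in closed form a continuum of distinct limits of local minimizers.
\end{abstract}

\section{Introduction}

In Lloyd's algorithm every agent repeatedly moves to the centroid of its
Voronoi cell. The rule comes from quantization~\cite{Lloyd} and is a
standard tool of mesh generation~\cite{DFG} and coverage
control~\cite{CMKB}. Its user prescribes a density $\rho$ and expects a
large group of agents to distribute itself accordingly. The usual
justification is Zador's law: the global minimizers of the coverage cost
have asymptotic density proportional to $\rho^{d/(d+2)}$. The algorithm,
however, is a local descent method, and Zador's law says nothing about
its trajectories or about the local minimizers at which it may stop. To
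know which distribution the agents reach, one has to pass to the
large-scale limit in the algorithm itself.

\medskip\noindent\textbf{Related work.}
Krishnan and Mart\'inez~\cite{KM} proposed to understand coverage
algorithms as discretizations of descent schemes in the space of
probability measures. They observed that the classical cost tends to
zero for samples from any density whose support contains that of the
target, and so does not identify a macroscopic configuration. They
therefore analyzed a variant with cells of equal mass, for which
quantitative bounds appear in~\cite{MSS}. The macroscopic behavior of
the unmodified algorithm was left undetermined, and it is the subject of
this paper.

For a fixed number of agents, convergence of the iterates is treated
in~\cite{PCP}. The asymptotic theory of global minimizers is developed
in~\cite{Zador,GL,Gruber}. The works closest to ours are those of
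Caglioti, Golse and Iacobelli, surveyed in~\cite{Iac}. In one dimension
they compare the particle gradient flow with a continuum
flow~\cite{CGI1}. The latter closes on the agent density and leads to
ultrafast diffusion equations~\cite{IPS}. In the plane, for a uniform
target, they compute the limiting energy of deformed hexagonal lattices
and prove relaxation for its continuum gradient flow~\cite{CGI2}. The
description of a configuration as a deformed lattice is theirs. Local
crystallization in three dimensions is studied by Aydin and
Iacobelli~\cite{AI}, and the optimality of the body-centered cubic
lattice among lattices is due to Barnes and Sloane~\cite{BS}. We verify
the stability of the hexagonal and body-centered cubic lattices in the
form we need, without claiming it as new. Despr\'es and
Geshkovski~\cite{DG} use Lloyd relaxation to stabilize a particle method
for transport. We know of no earlier proof that the Lloyd iterates
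converge to a macroscopic equation in dimension greater than one.

Two ideas are borrowed from the analysis of the Cauchy--Born rule for
atomistic solids~\cite{FT,EM,OT}. One is to require stability of the
lattice at all wavelengths. The other is to convexify an energy by
adding a determinant.

\medskip\noindent\textbf{Contributions.}
We show that a crystalline swarm moves with the macroscopic velocity
\begin{equation}\label{eq:law}
 v=\frac1\rho\,\dv(\rho\,C)+\frac12\,\nabla\tr C ,
\end{equation}
where $C$ is the rescaled covariance matrix of the local Voronoi cell,
and the local lattice is carried along by the flow. The limit holds for
every smooth positive target and requires no smallness of the
deformation (Theorem~\ref{thm:limit}). Near a coercive equilibrium it
holds for all time, and the final density is a limit of local minimizers
of the cost (Theorem~\ref{thm:long}). The main tool is a regularity
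estimate for the algorithm that is uniform in the number of agents and
in the number of steps.

Two consequences follow. First, the agent density does not determine its
own evolution (Theorem~\ref{thm:closure}). A description by descent in
the space of measures is therefore impossible for the classical
algorithm, whatever objective or metric is chosen. Second, local
minimizers do not obey Zador's law, and one target can have a continuum
of limiting agent densities (Theorems~\ref{thm:zador}
and~\ref{thm:layer}).

The limit theorems concern periodic domains and configurations without
lattice defects. They do not cover walls or independently sampled
initial positions.

\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:problem} poses the problem and Section~\ref{sec:prelim}
introduces lattices and crystals. Section~\ref{sec:limit} proves the
limit theorems, and Section~\ref{sec:coverage} applies them to coverage.
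All lemmas are proved in the Appendix.

\medskip\noindent\textbf{Notation.}
Periodic means $\Z^d$-periodic. We write $W_2$ for the quadratic
Wasserstein distance, $\|\cdot\|_2$ for the $L^2$ norm on the torus, and
$A:B=\tr(A^\top B)$. Symmetric matrices are ordered as quadratic forms,
and the divergence of a matrix field is taken row by row. Constants
implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the
number of agents or of steps.

\section{Coverage problem and its scaling}\label{sec:problem}

Let $d\in\{2,3\}$ and $\Omega=\R^d/\Z^d$. A \emph{target} is a positive
probability density $\rho\in C^\infty(\Omega)$. A configuration
$\y=(y_1,\dots,y_N)$ has empirical measure
$\widehat\mu_\y=\frac1N\sum_i\delta_{y_i}$ and coverage cost
\[
 \cH(\y)=\int_\Omega\min_i|x-y_i|^2\rho(x)\,dx .
\]
We regard $\y$ as a periodic subset of $\R^d$. For distinct points, let
$\omega_i$ be the $\rho$-mass of the Voronoi cell of $y_i$, and let
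$(\T\y)_i$ be its $\rho$-centroid. Lloyd's algorithm is the iteration of
$\T$. We use the standard facts~\cite{DFG}
\begin{equation}\label{eq:descent}
 \partial_{y_i}\cH=-2\omega_i\big((\T\y)_i-y_i\big),\qquad
 \cH(\T\y)\le\cH(\y)-\sum_i\omega_i\,|(\T\y)_i-y_i|^2 .
\end{equation}

Put $h=N^{-1/d}$. If $\cH=O(h^2)$ and the masses stay of order $1/N$,
then by~\eqref{eq:descent} the root mean square displacement after $n$
steps is $O(h\sqrt n)$. The macroscopic time is thus $t=nh^2$. We ask
how $\widehat\mu_{\T^n\y}$ evolves on this scale, and whether it
approaches \emph{Zador's density}
\[
 \nu_{\rm Z}=\rho^{d/(d+2)}\Big/\int_\Omega\rho^{d/(d+2)},
\]
which is the limit of the empirical measures of global
minimizers~\cite{GL,Gruber}.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Lattices and their stability}

For a $d\times d$ matrix $G$ with $J=\det G>0$, let $V(G)$ be the
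Voronoi cell of the origin in the lattice $G\Z^d$. Let $\cR$ be the set
of $e\in\Z^d$ for which the bisector of $0$ and $Ge$ contains a facet
$\Sigma_e$ of $V(G)$. This set is symmetric and generates $\Z^d$. Define
\[
 C(G)=\frac1J\int_{V(G)}zz^\top dz,\qquad
 S_e(G)=\frac1{J|Ge|}\int_{\Sigma_e}z\,(Ge-z)^\top d\sigma(z),
\]
where $\sigma$ is surface measure, and for $k\in\R^d$ put
\[
 \widehat L_G(k)=\sum_{e\in\cR}\big(1-\cos(k\cdot Ge)\big)S_e(G),\qquad
 L_G(k)=\frac12\sum_{e\in\cR}(k\cdot Ge)^2S_e(G).
\]

\begin{definition}[\textbf{\emph{Generic and stable lattices}}]
The matrix $G$ is \emph{generic} if each vertex of $V(G)$ lies on
exactly $d$ bisectors between $0$ and other lattice points. It is
\emph{stable} if it is generic and, for some $c>0$,
\[
 \widehat L_G(k)\ge c\sum_{e\in\cR}\big(1-\cos(k\cdot Ge)\big)\,I
 \qquad\text{for all }k\in\R^d .
\]
\end{definition}

Both properties are invariant under rotation and scaling. Near a generic
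matrix the set $\cR$ is constant, and $C$ and $S_e$ are smooth.

\begin{lemma}[\textbf{\emph{Lattice symbols}}]\label{lem:symbol}
The matrices $S_e=S_{-e}$ are symmetric, and $\widehat L_G(k)\le I$.
The stable matrices form an open set, on which $c$ can be chosen locally
uniformly. If $d=2$, a generic $G$ is stable if and only if $L_G(k)>0$
for all $k\ne0$.
\end{lemma}

\subsection{Crystals and their discretization}

Fix a matrix $A$ with $\det A=1$, called the \emph{reference shape}.

\begin{definition}[\textbf{\emph{Crystal}}]
A \emph{crystal} is a $C^2$ diffeomorphism $X$ of $\R^d$ such that
$X-\id$ is periodic and $G(\xi)=\nabla X(\xi)A$ is generic for all
$\xi$. It is \emph{stable} if every $G(\xi)$ is stable. Its
\emph{density} $\nu_X$ is the image under $X$ of Lebesgue measure on
$\Omega$. The crystals $X(\cdot+a)$, $a\in\R^d$, are its
\emph{relabelings}.
\end{definition}

Relabeling does not change the density. We identify maps that differ by
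a constant in $\Z^d$, so the relabelings of $X$ form a compact subset of
$C^2$. The set $\cR$ is the same at all points of a crystal and for all
nearby crystals, and we regard it as fixed in each argument.

Agents are labeled by $\Lambda_N/\Z^d$, where
\[
 \Lambda_N=hA_N\Z^d\supset\Z^d,\qquad\det A_N=1,\qquad A_N\to A,
\]
and $N\to\infty$ along a sequence. Such lattices exist for every $A$:
round $jA^{-1}$ to an integer matrix $M_j$, and take
$\Lambda_N=M_j^{-1}\Z^d$ and $N=\det M_j$. A configuration is then a map
$\y:\Lambda_N\to\R^d$ with $\y-\id$ periodic. For $e\in\cR$ let
\[
 D_ew(\xi)=\frac{w(\xi+hA_Ne)-w(\xi)}h,\qquad
 \Delta_e=-\tfrac12D_eD_{-e},\qquad \partial_e=(Ae)\cdot\nabla .
\]
Let $D^j$ and $\partial^j$ denote the arrays of all $j$-fold products of
the $D_e$ and of the $\partial_e$. We set
\[
 |w|_j^2=\frac1N\sum_{\xi\in\Lambda_N/\Z^d}|D^jw(\xi)|^2,\qquad
 \dist_N(\y,X)=\max_{0\le j\le2}\ \max_{\Lambda_N}|D^j(\y-X)| .
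\]
The continuum counterparts are $|X|_4=\|\partial^4X\|_2$ and
$\dist(X,X')=\max_{j\le2}\|\partial^j(X-X')\|_\infty$. We write
$\y^N\to X$ if $\dist_N(\y^N,X)\to0$. This implies
$W_2(\widehat\mu_{\y^N},\nu_X)\to0$. It also implies
$\dist_N(\y^N,\cX)\to\dist(X,\cX)$ for every set $\cX$ that is compact
in $C^2$.

\begin{definition}[\textbf{\emph{Well-prepared swarms}}]
A sequence $\y^N$ is \emph{well prepared} for $X$ if $\y^N\to X$ and
$\sup_N|\y^N|_4<\infty$.
\end{definition}

For $X\in C^4$, the restrictions $X|_{\Lambda_N}$ are well prepared, and
so are all their perturbations of size $O(h^4)$.

\begin{lemma}[\textbf{\emph{Compactness}}]\label{lem:compact}
Configurations have interpolants $I_N\y$ on $\R^d$ with
$\|I_N\y-\id\|_{H^4}\lesssim|\y-\id|_0+|\y|_4$ and
$\|I_N\y-I_N\y'\|_2\le|\y-\y'|_0$. If $\sup_N|\y^N|_4<\infty$, then
along a subsequence $\y^N\to X$ for some $X\in C^2$, and
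$|X|_4\le\liminf|\y^N|_4$.
\end{lemma}

\section{Macroscopic limit of the Lloyd algorithm}\label{sec:limit}

We first write the algorithm as a difference scheme and establish its
regularity. We then take the limit on bounded time intervals, and
finally for all time.

\subsection{The many-particle limit}

The macroscopic equation is
\begin{equation}\label{eq:pde}
 \partial_tX=\cV[X]:=\frac12\sum_{e\in\cR}S_e(G)\,\partial_e^2X
 +C(G)\,(\nabla\log\rho)(X),\qquad G=\nabla X\,A .
\end{equation}
A \emph{solution} is a curve of stable crystals that is continuous into
$C^2$, continuously differentiable into $C^0$, and
satisfies~\eqref{eq:pde}. A crystal with $\cV[X]=0$ is an
\emph{equilibrium}.

For a set $\cX$ of crystals that is compact in $C^2$, put
$\cU_N(\cX,\eta)=\{\y:\dist_N(\y,\cX)\le\eta\}$. In
Lemmas~\ref{lem:local} and~\ref{lem:reg}, the constants depend on $\rho$
only through a bound on $\|\log\rho\|_{C^4}$.

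\begin{lemma}[\textbf{\emph{Local form of a Lloyd step}}]\label{lem:local}
For small $\eta$, large $N$ and $\y\in\cU_N(\cX,\eta)$,
\begin{equation}\label{eq:scheme}
 \T\y=\y+h^2\Big(\sum_{e\in\cR}a_e(h,\y,D\y)\,\Delta_e\y+b(h,\y,D\y)\Big).
\end{equation}
The functions $a_e$ and $b$ do not depend on $N$, are periodic in their
second argument, and are bounded in $C^3$ near the values that occur. At
$h=0$ and $P=(Ge)_{e\in\cR}$ they satisfy $a_e(0,x,P)=S_e(G)$ and
$b(0,x,P)=C(G)\nabla\log\rho(x)$.
\end{lemma}

To a crystal we associate the label map $Z=A^{-1}X^{-1}$, which
satisfies $\nabla Z\circ X=G^{-1}$, and the energy
\[
 \cE_\rho(X)=\int_\Omega\rho\,\Phi(\nabla Z)\,dx,\qquad
 \Phi(B)=\tr C(B^{-1}).
\]
Relabeling adds a constant to $Z$.

\begin{lemma}[\textbf{\emph{Variational structure}}]\label{lem:var}
If $\y^N\to X$ and $X$ is a crystal, then
$h^{-2}\cH(\y^N)\to\cE_\rho(X)$. The velocity $v=\cV[X]\circ X^{-1}$
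satisfies~\eqref{eq:law} with $C=C((\nabla Z)^{-1})$, and also
\begin{equation}\label{eq:EL}
 2\rho\,v=-(\nabla Z)^\top\dv\big(\rho\,\Phi'(\nabla Z)\big).
\end{equation}
For every generic $G$ and all $w,k\in\R^d$,
\begin{equation}\label{eq:LH}
 \Phi''(G^{-1})[G^{-1}wk^\top,G^{-1}wk^\top]=2\,w\cdot L_G(k)\,w .
\end{equation}
\end{lemma}

The next estimate turns control of two differences into control of four,
with no loss over time.

\begin{lemma}[\textbf{\emph{Uniform regularity}}]\label{lem:reg}
Suppose that the crystals in $\cX$ are stable. There are $\eta_0,K>0$
such that, for large $N$, if $\y,\T\y,\dots,\T^{n-1}\y$ belong to
$\cU_N(\cX,\eta_0)$, then
\[
 |\T^n\y|_4^2\le K\big(1+(1-h^2)^n|\y|_4^2\big).
\]
In particular, each fixed point $\z\in\cU_N(\cX,\eta_0)$ of $\T$ has
$|\z|_4^2\le K$.
\end{lemma}

\begin{theorem}[\textbf{\emph{Macroscopic limit}}]\label{thm:limit}
Let $\rho$ be any target, and let $\y^N$ be well prepared for a stable
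crystal $X_0$. Then~\eqref{eq:pde} has a unique maximal solution
$(X_t)_{0\le t<t_*}$ starting at $X_0$, with $t_*>0$. For every
$t_1<t_*$,
\[
 \lim_{N\to\infty}\ \max_{nh^2\le t_1}\dist_N(\T^n\y^N,X_{nh^2})=0 .
\]
\end{theorem}

\begin{proof}
\emph{Uniqueness.} On a compact time interval, the difference $w$ of two
solutions satisfies
\[
 \partial_tw=\tfrac12\sum_eS_e(G)\,\partial_e^2w+O(|w|+|\nabla w|),
\]
where $G$ belongs to one of them. The coefficients are $C^1$ in space.
Letting $k\to0$ in the definition of stability gives
$L_G(k)\gtrsim|k|^2I$. By G\aa rding's inequality,
$\frac d{dt}\|w\|_2^2\lesssim\|w\|_2^2$, so $w=0$.

\emph{Limits of iterates.} Let $\cX$ be a compact set of stable
crystals. Suppose that the iterates with $n<n_N$ lie in
$\cU_N(\cX,\eta_0)$, where $n_Nh^2$ is bounded. Assign $I_N\T^n\y^N$ to
the time $nh^2$ for $n\le n_N$, interpolate linearly in time, and keep
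the curve constant afterwards. By Lemmas~\ref{lem:compact}
and~\ref{lem:reg}, these curves are bounded in $H^4$.
By~\eqref{eq:scheme}, they are uniformly Lipschitz into $L^2$. Since
$d\le3$, the space $H^4$ embeds compactly in $C^2$. The curves are
therefore equicontinuous into $C^2$, and a subsequence converges
uniformly in time in $C^2$. Summing~\eqref{eq:scheme} over $n$ shows
that the limit solves~\eqref{eq:pde} up to the time $\lim n_Nh^2$.

\emph{Existence.} Take $\cX=\{X_0\}$. By equicontinuity, the macroscopic
time of the first exit from $\cU_N(\cX,\eta_0)$ is bounded away from
zero. We obtain a local solution, and by uniqueness a maximal one.

\emph{Convergence.} Take $\cX=\{X_t:t\le t_1\}$. Let $n_N$ be the first
$n\le t_1/h^2$ with $\dist_N(\T^n\y^N,X_{nh^2})>\eta_0$, or
$\lfloor t_1/h^2\rfloor$ if there is none. Every limit of the stopped
iterates agrees with $X_t$ by uniqueness. Hence
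$\max_{n\le n_N}\dist_N(\T^n\y^N,X_{nh^2})\to0$, and the threshold
$\eta_0$ is not crossed for large $N$.
\end{proof}

In the plane, by Lemma~\ref{lem:symbol}, stability of a crystal is the
same as strong parabolicity of~\eqref{eq:pde}. No separate condition at
the scale of the agents is needed.

\begin{remark}[\textbf{\emph{Comparison with the fluid closure}}]
If the cells kept a fixed isotropic shape, so that $C=c\,\nu^{-2/d}I$
for the agent density $\nu$, then~\eqref{eq:law} would become
\[
 v=c\,\nu^{-2/d}\,\nabla\log\big(\rho\,\nu^{-(d+2)/d}\big).
\]
This velocity vanishes exactly at Zador's density. In one dimension the
relation between $C$ and $\nu$ is automatic. In higher dimensions the
flow shears the cells and the relation is lost.
\end{remark}

\subsection{Long-time behavior and local minimizers}

\begin{definition}[\textbf{\emph{Coercive equilibrium}}]
A stable crystal $X_*$ that is an equilibrium for a target $\rho_*$ is
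\emph{coercive} if there is $c>0$ such that
\[
 \int_\Omega\rho_*\,\Phi''(\nabla Z_*)[\nabla\zeta,\nabla\zeta]\,dx
 \ge c\,\|\nabla\zeta\|_2^2\qquad\text{for all }\zeta\in H^1(\Omega;\R^d).
\]
\end{definition}

\begin{theorem}[\textbf{\emph{Uniform-in-time limit}}]\label{thm:long}
Let $X_*$ be a coercive equilibrium for $\rho_*$. For every $M>0$ and
every sufficiently small $\eta>0$, there is $\delta>0$ with the
following property. Let $\rho$ be a target, let $\y^N\to X_0$, and
assume
\[
 \|\rho-\rho_*\|_{C^4}\le\delta,\qquad\dist(X_0,X_*)\le\delta,\qquad
 \limsup_N|\y^N|_4\le M .
\]
\begin{enumerate}
\item[(i)] Up to relabeling, $\rho$ has exactly one equilibrium
$X_\infty$ within distance $\eta$ of $X_*$. The solution starting at
$X_0$ is global, and $\nu_{X_t}\to\nu_\infty:=\nu_{X_\infty}$ as
$t\to\infty$.
\item[(ii)] We have
$\displaystyle\lim_{N\to\infty}\sup_{n\ge0}
W_2\big(\widehat\mu_{\T^n\y^N},\nu_{X_{nh^2}}\big)=0$.
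\item[(iii)] For large $N$ there are local minimizers $\z^N$ of $\cH$ on
$\Omega^N$ with $W_2(\widehat\mu_{\z^N},\nu_\infty)\to0$ and
$h^{-2}\cH(\z^N)\to\cE_\rho(X_\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cX$ be the set of relabelings of $X_*$. Take $\eta_0$ and $K$ from
Lemma~\ref{lem:reg}, uniformly for $\rho$ near $\rho_*$, and enlarge $M$
so that $M^2\ge K$. For $\eta\le\eta_0$, write $\cU_N=\cU_N(\cX,\eta)$
and $\cB=\{X:\dist(X,\cX)\le\eta\}$.

\emph{Convexity.} The label map of any $X\in\cB$ satisfies
$\|\nabla Z-\nabla Z_*\|_\infty\lesssim\eta$. For small $\eta$ and
$\delta$, the coercivity inequality persists, with $\rho$ in place of
$\rho_*$ and constant $c/2$, along the segment between any two such
label maps. The energy is thus strictly convex in $Z$ modulo constants.
By~\eqref{eq:EL}, equilibria are its critical points. If $\cB$ contains
an equilibrium, its relabelings are therefore the only equilibria in
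$\cB$, and the only minimizers of $\cE_\rho$ on $\cB$.

\emph{An energy barrier.} The set
\[
 \mathcal D=\{X:\dist(X,\cX)=\eta,\ |X|_4^2\le K(1+M^2)\}
\]
is compact in $C^2$ and disjoint from $\cX$. The previous step gives
$\min_{\mathcal D}\cE_{\rho_*}>\cE_{\rho_*}(X_*)$. For small $\delta$ we
then have
\[
 \cE_\rho(X_0)<E_b:=\min_{\mathcal D}\cE_\rho .
\]
We claim the following.
\begin{quote}
$(\ast)$ If $\widetilde\y^N\to X'\in\cB$, $\cE_\rho(X')<E_b$ and
$\limsup|\widetilde\y^N|_4\le M$, then for large $N$ all iterates of
$\widetilde\y^N$ lie in $\cU_N$.
\end{quote}
Indeed $X'\notin\mathcal D$, so $\dist(X',\cX)<\eta$ and
$\widetilde\y^N\in\cU_N$ for large $N$. Suppose that along a subsequence
there is a first exit at step $n_N$. By Lemmas~\ref{lem:compact}
and~\ref{lem:reg}, the iterates with indices $n_N-1$ and $n_N$ converge
along a further subsequence. They differ by $O(h^2)$, so they have the
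same limit $X$, which must lie in $\mathcal D$. Since $\cH$ decreases
along the iterates, Lemma~\ref{lem:var} gives
$\cE_\rho(X)\le\cE_\rho(X')<E_b$. This contradiction proves $(\ast)$.

\emph{Proof of (i) and (ii).} Apply $(\ast)$ to $\y^N$. The proof of
Theorem~\ref{thm:limit} now works on every bounded time interval. It
gives a global solution that stays in $\cB$ with $|X_t|_4$ bounded. The
masses in $\cU_N$ satisfy $\omega_i\gtrsim1/N$, so passing to the limit
in~\eqref{eq:descent} shows that $\cE_\rho(X_t)$ is nonincreasing and
that $\int_0^\infty\|\cV[X_t]\|_2^2\,dt<\infty$. Along some
$t_j\to\infty$, the crystals $X_{t_j}$ thus converge in $C^2$ to an
equilibrium $X_\infty\in\cB$. It follows that
$\cE_\rho(X_t)\downarrow\cE_\rho(X_\infty)=\min_\cB\cE_\rho$. Every limit
point of $X_t$ is then a relabeling of $X_\infty$, which proves (i).

For (ii), consider any sequence of steps $n_N$. If $n_Nh^2$ is bounded,
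Theorem~\ref{thm:limit} applies. If $n_Nh^2\to\infty$, every limit point
of $\T^{n_N}\y^N$ lies in $\cB$ and has energy at most $\cE_\rho(X_t)$
for every $t$. It is therefore a relabeling of $X_\infty$, and both
measures in (ii) tend to $\nu_\infty$.

\emph{Proof of (iii).} The fixed points of $\T$ in $\cU_N$ form a
compact set. It is nonempty for large $N$, because by~\eqref{eq:descent}
it contains the limit points of $(\T^n\y^N)_n$. Let $\z^N$ minimize
$\cH$ on this set. We have $|\z^N|_4\le M$, and by~\eqref{eq:scheme}
every limit point of $\z^N$ is an equilibrium in $\cB$, hence a
relabeling of $X_\infty$. This gives the two limits in (iii).

Suppose that infinitely many $\z^N$ are not local minimizers. For these
$N$, choose $\widetilde\y^N$ with $\max|\widetilde\y^N-\z^N|\le h^5$ and
$\cH(\widetilde\y^N)<\cH(\z^N)$. A subsequence satisfies the hypotheses
of $(\ast)$. For large $N$ in this subsequence, the iterates of
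$\widetilde\y^N$ accumulate at a fixed point in $\cU_N$ of cost below
$\cH(\z^N)$. This contradicts the choice of $\z^N$.
\end{proof}

\section{Consequences for coverage control}\label{sec:coverage}

\subsection{Stable lattices in two and three dimensions}

The applications use the following explicit lattices.

\begin{lemma}[\textbf{\emph{Planar lattices}}]\label{lem:plane}
Let $\frac1{\sqrt2}\le r\le\frac{\sqrt5}2$, $\beta=1/(16r^2)$ and
$G_r=\left(\begin{smallmatrix}r&0\\1/2&1\end{smallmatrix}\right)$. For
small matrices $E$,
\[
 12\,\Phi\big(G_r^{-1}(I+E)\big)=r^2+1-\beta-2(r^2+\beta)E_{11}
 -(2-4\beta)E_{22}+Q_r(E)+O(|E|^3),
\]
where
\begin{align*}
 Q_r(E)={}&(3r^2-\beta)E_{11}^2+8\beta E_{11}E_{22}+(3-10\beta)E_{22}^2\\
 &+(\tfrac32-r^2-3\beta)E_{12}^2+(3-4\beta)E_{12}E_{21}+\tfrac12E_{21}^2 .
\end{align*}
The form $Q_r(E)+\frac{12}5(r^2+\beta)\det E$ is positive definite. The
matrix $G_r$ is stable, and $12\,w\cdot L_{G_r}(k)w=Q_r(wk^\top)$. For
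the hexagonal lattice, $r=\sqrt3/2$, we have
\[
 72\,C=5I,\qquad 72\,L(k)=3|k|^2I+10\,kk^\top .
\]
\end{lemma}

\begin{lemma}[\textbf{\emph{Body-centered cubic lattice}}]\label{lem:bcc}
The lattice $2\Z^3\cup(2\Z^3+(1,1,1))$ is stable. It has $96\,C=19I$ and
\[
 96\,L(k)=12|k|^2I+41\,kk^\top-16\diag(k_1^2,k_2^2,k_3^2)
 \ \ge\ 4|k|^2I+33\,kk^\top .
\]
\end{lemma}

\subsection{No evolution law for the agent density}

\begin{theorem}[\textbf{\emph{The density does not determine its
evolution}}]\label{thm:closure}
Let $\rho$ be any target. There are two well-prepared sequences $\y^N$
and $\widetilde\y^N$ whose empirical measures both converge to the
uniform measure, such that for every sufficiently small $t>0$, with
$n=\lfloor tN^{2/d}\rfloor$,
\[
 \lim_{N\to\infty}W_2\big(\widehat\mu_{\T^n\y^N},
 \widehat\mu_{\T^n\widetilde\y^N}\big)>0 .
\]
\end{theorem}

\begin{proof}
There are a stable lattice and a vector $k$ that is not an eigenvector
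of $L(k)$. For $d=2$, take $G_1$ and $k=(1,1)$. The diagonal entries of
$12L(k)$ are then $13/4$ and $23/8$, which differ. For $d=3$, take the
lattice of Lemma~\ref{lem:bcc} and $k=(1,2,0)$. After rotating and
scaling, we obtain a stable reference shape $A$ and a vector
$w\perp k_0:=(1,0,\dots,0)$ with $\alpha:=k_0\cdot L_A(k_0)w\ne0$.

For a large integer $j$, consider the stable crystals
\[
 X_0=\id,\qquad\widetilde X_0(\xi)=\xi+j^{-2}\sin(2\pi j\xi_1)\,w .
\]
Both preserve volume and the first coordinate. By~\eqref{eq:pde},
\[
 \cV[\widetilde X_0]-\cV[X_0]=-4\pi^2\sin(2\pi j\xi_1)\,L_A(k_0)w+O(1/j).
\]
Let $\varphi$ be periodic with $\nabla\varphi=\sin(2\pi jx_1)\,k_0$. The
two solutions satisfy
\[
 \frac d{dt}\Big|_{t=0}\int_\Omega\varphi\,
 d(\nu_{\widetilde X_t}-\nu_{X_t})=-2\pi^2\alpha+O(1/j).
\]
Fix $j$ for which this is nonzero. Then
$\nu_{\widetilde X_t}\ne\nu_{X_t}$ for small $t>0$. Now apply
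Theorem~\ref{thm:limit} to the restrictions of $X_0$ and
$\widetilde X_0$ to $\Lambda_N$.
\end{proof}

\subsection{Failure of Zador's law}

Let $A$ be stable. Then $X_*=\id$ is an equilibrium for $\rho_*=1$, and
it is coercive by~\eqref{eq:LH} and Plancherel's identity. For every
target close to $1$, Theorem~\ref{thm:long} therefore provides a density
$\nu_\infty$. It is the long-time limit of swarms started near the
lattice, and it is a limit of local minimizers.

\begin{theorem}[\textbf{\emph{The exponent $5/13$}}]\label{thm:zador}
Let $A$ be hexagonal if $d=2$ and body-centered cubic if $d=3$. For
every $\varepsilon>0$ there is $\delta>0$ such that every target with
$\|\rho-1\|_{C^4}\le\delta$ satisfies
\begin{align*}
 \big\|\nabla\log\nu_\infty-\tfrac5{13}\nabla\log\rho\big\|_2
 &\le\varepsilon\,\|\nabla\log\rho\|_2&&(d=2),\\
 \|\nabla\log\nu_\infty\|_2
 &\le\big(\tfrac{19}{37}+\varepsilon\big)\|\nabla\log\rho\|_2&&(d=3).
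\end{align*}
For every nonconstant target sufficiently close to $1$ in $C^4$, we thus
have $\nu_\infty\ne\nu_{\rm Z}$. Moreover, there are configurations with
$\widehat\mu_{\y^N}\to\nu_{\rm Z}$ and
\[
 \lim_{N\to\infty}\limsup_{n\to\infty}
 W_2(\widehat\mu_{\T^n\y^N},\nu_\infty)=0 .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:long} with $M=1$ and a small $\eta$. Put
$\phi=\log\rho$ and $U=\id-X_\infty^{-1}$, so that
$\|\nabla U\|_\infty\lesssim\eta$. Differentiating
$X_\infty=\id+U\circ X_\infty$ twice gives
\[
 (I-\nabla U)\,\partial_e^2X_\infty=\nabla^2U[Ge,Ge],
\]
with the derivatives of $U$ evaluated at $X_\infty$. Since $G=A+O(\eta)$,
the equation $\cV[X_\infty]=0$ becomes, at each $x\in\Omega$,
\[
 \tfrac12\sum_eS_e(A)\,\partial_e^2U+C(A)\nabla\phi=f,\qquad
 |f|\lesssim\eta\,(|\nabla^2U|+|\nabla\phi|).
\]
The operator acting on $U$ has symbol $-L_A(k)$, and
$L_A(k)\gtrsim|k|^2I$. For small $\eta$, Plancherel's identity gives
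$\|\nabla^2U\|_2\lesssim\|\nabla\phi\|_2$, and hence
$\|f\|_2\lesssim\eta\|\nabla\phi\|_2$. From
$\nu_\infty=\det(I-\nabla U)$ we also get
$\nabla\log\nu_\infty=-\nabla\dv U+O(\eta|\nabla^2U|)$. Solving for $U$
in Fourier series yields
\[
 \|\nabla(\log\nu_\infty-\gamma\phi)\|_2\lesssim\eta\,\|\nabla\phi\|_2 ,
\]
where $\gamma$ is the Fourier multiplier with symbol
$k\cdot L_A(k)^{-1}C(A)\,k$ for $k\ne0$. This symbol does not change when
the lattice is scaled. It equals $5/13$ in the hexagonal case by
Lemma~\ref{lem:plane}, and lies in $(0,19/37]$ in the cubic case by
Lemma~\ref{lem:bcc}. The two estimates follow on taking $\eta$ small.

Now $\nabla\log\nu_{\rm Z}=\frac d{d+2}\nabla\phi$, while
$\frac5{13}<\frac12$ and $\frac{19}{37}<\frac35$. For small
$\varepsilon$ and nonconstant $\rho$, this gives
$\nu_\infty\ne\nu_{\rm Z}$.

Finally, let the $i$th component of $X_0^{-1}$ be the conditional
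distribution function of $x_i$ given $x_1,\dots,x_{i-1}$ under
$\nu_{\rm Z}$, extended so that $X_0^{-1}-\id$ is periodic. Then
$\nu_{X_0}=\nu_{\rm Z}$, and $X_0\to\id$ in $C^4$ as $\rho\to1$ in
$C^4$. Theorem~\ref{thm:long} applies to $\y^N=X_0|_{\Lambda_N}$.
\end{proof}

For these targets, no continuous function on probability measures with
unique minimizer $\nu_{\rm Z}$ can be nonincreasing along all
macroscopic trajectories. One might still hope to replace Zador's
density by another function of the target. The next result rules this
out, and its targets need not be close to uniform.

\begin{theorem}[\textbf{\emph{A continuum of limiting densities}}]
\label{thm:layer}
Let $d=2$, and let $\rho=\rho(x_1)$ be a target with
$\max\rho\le3\min\rho$. For each $\kappa$ in the nondegenerate interval
$\big[5\sqrt2\,\max\rho,\ \frac{52}{\sqrt5}\min\rho\big]$, define
$r(x_1)\in\big[\frac1{\sqrt2},\frac{\sqrt5}2\big]$ and a probability
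density $\nu^\kappa$ by
\begin{equation}\label{eq:layer}
 \rho\,\Big(16r^3+\frac1r\Big)=\kappa,\qquad \nu^\kappa\propto\frac1r .
\end{equation}
Then $\nu^\kappa$ is the density of a coercive equilibrium, and it is a
limit of empirical measures of local minimizers of $\cH$. If $\rho$ is
not constant, the densities $\nu^\kappa$ are pairwise distinct, and none
of them equals $\nu_{\rm Z}$.
\end{theorem}

\begin{proof}
On the stated range, $g(r)=16r^3+1/r$ has positive derivative and runs
from $5\sqrt2$ to $52/\sqrt5$. The ratio of these values exceeds $3$.
So the interval for $\kappa$ is nondegenerate, and $r$ is well defined
and smooth. Let $\ell^2=\int_0^1dx_1/r$, so that
$\nu^\kappa=1/(\ell^2r)$, and set
\[
 A=\begin{pmatrix}1/\ell&0\\ \ell/2&\ell\end{pmatrix},\qquad
 X_*^{-1}(x)=\Big(\int_0^{x_1}\nu^\kappa,\ x_2\Big).
\]
The local lattice at $x$ is $G=\ell\,G_{r(x_1)}$. By
Lemma~\ref{lem:plane}, $X_*$ is a stable crystal, and its density is
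$\nu^\kappa$.

Perturb $Z_*$ by a periodic $\zeta$. Then
$\nabla(Z_*+\zeta)=G^{-1}(I+E)$ with $E=G\nabla\zeta$, and
\[
 E_{11}=\ell r\,\partial_{x_1}\zeta_1,\qquad
 E_{22}=\ell\,\partial_{x_2}(\tfrac12\zeta_1+\zeta_2),\qquad
 \det E=\ell^2r\det\nabla\zeta .
\]
Equation~\eqref{eq:layer} says that $\rho\,r(r^2+\beta)=\kappa/16$ is
constant. The function $\Phi$ is homogeneous of degree $-2$, so by
Lemma~\ref{lem:plane} the first variation of the energy is
\[
 -\frac{\ell^2}{12}\int_\Omega\rho\,
 \big(2(r^2+\beta)E_{11}+(2-4\beta)E_{22}\big)\,dx .
\]
The first term is a constant multiple of $\partial_{x_1}\zeta_1$ and the
second is an $x_2$-derivative, so the integral vanishes.
By~\eqref{eq:EL}, $X_*$ is an equilibrium. Likewise,
$\int\rho\,(r^2+\beta)\det E$ is a multiple of $\int\det\nabla\zeta=0$.
The second variation is therefore
\[
 \frac{\ell^2}6\int_\Omega\rho\,
 \Big(Q_r(E)+\frac{12}5(r^2+\beta)\det E\Big)dx
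 \ \gtrsim\ \|\nabla\zeta\|_2^2 .
\]
Thus $X_*$ is coercive. Theorem~\ref{thm:long}, with $\rho_*=\rho$ and
$\y^N=X_*|_{\Lambda_N}$, gives the local minimizers.

If $\rho$ is not constant, $r$ ranges over a nondegenerate interval. The
equality $\nu^\kappa=\nu_{\rm Z}$ would force $g(r)\propto r^2$ on this
interval, which is false. The equality $\nu^\kappa=\nu^{\kappa'}$ would
give a constant $c>0$ with $g(cr)=(\kappa'/\kappa)g(r)$ on the interval.
Then $c^3=\kappa'/\kappa=c^{-1}$, so $\kappa'=\kappa$.
\end{proof}

\begin{remark}[\textbf{\emph{Size of the effect}}]
In Theorem~\ref{thm:layer}, the local exponent is
\[
 \frac{d\log\nu^\kappa}{d\log\rho}=\frac{16r^4+1}{48r^4-1}
 \in\Big[\frac{13}{37},\frac5{11}\Big].
\]
It equals $5/13$ where the cells are regular hexagons. For $\rho=1$ and
$r=\sqrt5/2$, the local minimizers satisfy $N\cH\to11/(30\sqrt5)$. This
is about $2.2\%$ above the hexagonal value $5/(18\sqrt3)$.
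\end{remark}

\section{Conclusion}

A crystalline swarm that runs Lloyd's algorithm behaves at large scales
as an overdamped elastic solid. Its macroscopic state is a deformation,
which contains more information than the agent density. Because the
swarm resists shear, it can come to rest away from Zador's density, and
this error does not vanish as agents are added. These results give a
dynamical reason to use the equal-mass objective of~\cite{KM} when a
prescribed distribution is required.

We have not treated domains with boundary or swarms with lattice
defects. In particular, we do not know the macroscopic limit for
independently sampled initial positions, or whether every target admits
local minimizers that violate Zador's law.

\begin{thebibliography}{99}\small
\bibitem{AI} A.~D. Aydin and M.~Iacobelli. Local crystallization in
three-dimensional quantization. arXiv:2610.28547, 2026.
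\bibitem{BS} E.~S. Barnes and N.~J.~A. Sloane. The optimal lattice
quantizer in three dimensions. \emph{SIAM J. Algebraic Discrete
Methods}, 4, 1983.
\bibitem{CGI1} E.~Caglioti, F.~Golse, and M.~Iacobelli. A gradient flow
approach to quantization of measures. \emph{Math. Models Methods Appl.
Sci.}, 25, 2015.
\bibitem{CGI2} E.~Caglioti, F.~Golse, and M.~Iacobelli. Quantization of
measures and gradient flows: a perturbative approach in the
2-dimensional case. \emph{Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire}, 35, 2018.
\bibitem{CMKB} J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo.
Coverage control for mobile sensing networks. \emph{IEEE Trans. Robot.
Autom.}, 20, 2004.
\bibitem{DG} B.~Despr\'es and B.~Geshkovski. A Lloyd-stabilized Voronoi
particle method. arXiv:2609.28135, 2026.
\bibitem{DFG} Q.~Du, V.~Faber, and M.~Gunzburger. Centroidal Voronoi
tessellations: applications and algorithms. \emph{SIAM Review}, 41,
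1999.
\bibitem{EM} W.~E and P.~Ming. Cauchy--Born rule and the stability of
crystalline solids: static problems. \emph{Arch. Ration. Mech. Anal.},
183, 2007.
\bibitem{FT} G.~Friesecke and F.~Theil. Validity and failure of the
Cauchy--Born hypothesis in a two-dimensional mass-spring lattice.
\emph{J. Nonlinear Sci.}, 12, 2002.
\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization
for Probability Distributions}. Springer, 2000.
\bibitem{Gruber} P.~M. Gruber. Optimum quantization and its
applications. \emph{Adv. Math.}, 186, 2004.
\bibitem{Iac} M.~Iacobelli. A gradient flow perspective on the
quantization problem. In \emph{PDE Models for Multi-Agent Phenomena}.
Springer, 2018.
\bibitem{IPS} M.~Iacobelli, F.~S. Patacchini, and F.~Santambrogio.
Weighted ultrafast diffusion equations: from well-posedness to long-time
behaviour. \emph{Arch. Ration. Mech. Anal.}, 232, 2019.
\bibitem{KM} V.~Krishnan and S.~Mart\'inez. A multiscale analysis of
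multi-agent coverage control algorithms. arXiv:2102.11411, 2021.
\bibitem{Lloyd} S.~P. Lloyd. Least squares quantization in PCM.
\emph{IEEE Trans. Inform. Theory}, 28, 1982.
\bibitem{MSS} Q.~M\'erigot, F.~Santambrogio, and C.~Sarrazin.
Non-asymptotic convergence bounds for Wasserstein approximation using
point clouds. In \emph{NeurIPS}, 2021.
\bibitem{OT} C.~Ortner and F.~Theil. Justification of the Cauchy--Born
approximation of elastodynamics. \emph{Arch. Ration. Mech. Anal.}, 207,
2013.
\bibitem{PCP} L.~Portales, E.~Cazelles, and E.~Pauwels. On the
sequential convergence of Lloyd's algorithms. arXiv:2405.20744, 2024.
\bibitem{Zador} P.~L. Zador. Asymptotic quantization error of continuous
signals and the quantization dimension. \emph{IEEE Trans. Inform.
Theory}, 28, 1982.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:symbol}}

Write $g=Ge$, and $z=g/2+\tau$ on $\Sigma_e$. The reflection
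$z\mapsto g-z$ preserves the lattice and the facet, so
\begin{equation}\label{eq:Se}
 S_e=\frac1{J|g|}\int_{\Sigma_e}
 \big(\tfrac14gg^\top-\tau\tau^\top\big)\,d\sigma .
\end{equation}
This matrix is symmetric and even in $e$. The divergence theorem gives
$I=\sum_e\frac1{J|g|}\int_{\Sigma_e}\frac12gg^\top d\sigma$. Hence
\[
 I-\widehat L_G(k)=\sum_e\frac1{J|g|}\int_{\Sigma_e}
 \Big(\tfrac14\big(1+\cos(k\cdot g)\big)gg^\top
 +\big(1-\cos(k\cdot g)\big)\tau\tau^\top\Big)d\sigma\ge0 .
\]
Genericity is an open condition. In the variable $\theta=G^\top k$, the
weights $1-\cos(\theta\cdot e)$ do not depend on $G$. Openness of
stability and local uniformity of $c$ then follow from the continuity of
$S_e$.

Letting $k\to0$ shows that stability implies $L_G>0$. Conversely, let
$d=2$. The vectors $Ge$, $e\in\cR$, are the sides of one lattice
triangle and their negatives. Let $k'+ik''$ be the gradient of the
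affine interpolant of $x\mapsto\exp(ik\cdot x)$ on this triangle. Then
\[
 2\big(1-\cos(k\cdot Ge)\big)=(k'\cdot Ge)^2+(k''\cdot Ge)^2
 \qquad(e\in\cR).
\]
So $\widehat L_G(k)=L_G(k')+L_G(k'')$, and positivity of $L_G$ gives
stability.\qed

\subsection{Proof of Lemma~\ref{lem:compact}}

Represent each character of $\Lambda_N/\Z^d$ as $\exp(ik\cdot\xi)$ with
a shortest $k\in2\pi\Z^d$. For periodic $w$,
\begin{equation}\label{eq:fourier}
 |w|_j^2=\sum_k\lambda(k)^j|\widehat w(k)|^2,\qquad
 \lambda(k)=\frac2{h^2}\sum_{e\in\cR}\big(1-\cos(hk\cdot A_Ne)\big).
\end{equation}
Since $\cR$ generates $\Z^d$, the sum $\sum_e(1-\cos(\theta\cdot e))$ is
comparable to the squared distance from $\theta$ to $2\pi\Z^d$. Thus
$\lambda(k)\asymp|k|^2$. Let $I_N\y-\id$ be the real part of the
trigonometric interpolant of $\y-\id$ with these frequencies. The two
bounds follow from~\eqref{eq:fourier}.

Modulo integer constants the mean of $\y^N-\id$ is bounded, so a bound
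on $|\y^N|_4$ bounds the interpolants in $H^4$. The compact embedding
$H^4\subset C^2$ gives a convergent subsequence. The last inequality is
Fatou's lemma in~\eqref{eq:fourier}.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

For $P=(P_e)_{e\in\cR}$ define
\[
 V_P=\{z:2z\cdot P_e\le|P_e|^2\ \text{for all }e\in\cR\},\qquad
 \Gamma(h,x,P)=\frac{\int_{V_P}z\,\rho(x+hz)\,dz}{\int_{V_P}\rho(x+hz)\,dz}.
\]
If $P$ is near $(Ge)_e$ with $G$ generic, then $V_P$ is a simple
polytope whose vertices depend smoothly on $P$. Triangulating it shows
that $\Gamma$ is smooth, with $C^4$ norm controlled by
$\|\log\rho\|_{C^4}$.

Let $\dist_N(\y,X)\le\eta$ with $X\in\cX$. The crystals in $\cX$ are
uniformly bi-Lipschitz, and $\y-X$ is $O(\eta)$-Lipschitz on
$\Lambda_N$. So $|\y(\xi')-\y(\xi)|\gtrsim|\xi'-\xi|$. Only agents with
labels $\xi+hA_Ne$, $|e|\lesssim1$, can therefore cut the polytope
$\y(\xi)+hV_{D\y(\xi)}$. Their positions relative to $\y(\xi)$ are
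$h\,(G(\xi)e+O(\eta)+o(1))$. For $e\notin\cR$, the bisector of $0$ and
$G(\xi)e$ is disjoint from $V(G(\xi))$, since otherwise a vertex would
lie on more than $d$ bisectors. For small $\eta$ and large $N$ the
polytope is thus the Voronoi cell, and
\[
 \T\y=\y+h\,\Gamma(h,\y,D\y).
\]

Split $P=P^-+P^+$ with $P_e^\pm=(P_e\pm P_{-e})/2$. Central symmetry of
$V_{P^-}$ gives $\Gamma(0,x,P^-)=0$. Integrating the derivative of
$s\mapsto\Gamma(sh,x,P^-+sP^+)$ over $[0,1]$ gives
\[
 \Gamma(h,x,P)=h\,b+\sum_ea_eP_e^+,
\]
where $b$ and $a_e$ are the averages of $\partial\Gamma/\partial h$ and
$\partial\Gamma/\partial P_e$ along this segment. For $P=D\y$ we have
$P_e^+=h\Delta_e\y$, which proves~\eqref{eq:scheme}.

At $h=0$ and $P=(Ge)_e$ the centroid is $0$, and
$\partial\Gamma/\partial h=C(G)\nabla\log\rho$. Moving $P_e$ with
velocity $w$ moves $\Sigma_e$ with outward normal velocity
$(Ge-z)\cdot w/|Ge|$. Hence $\partial\Gamma/\partial P_e=S_e(G)$.\qed

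\subsection{Proof of Lemma~\ref{lem:var}}

Let $\y^N\to X$. By the description of the cells in the previous proof,
uniformly in $\xi$,
\[
 N\omega_\xi-\rho(X(\xi))\det\nabla X(\xi)\to0,\qquad
 h^{-2}(\T\y^N-\y^N)(\xi)-\cV[X](\xi)\to0 .
\]
The same description makes $h^{-2}\cH(\y^N)$ a Riemann sum with limit
\begin{equation}\label{eq:lag}
 \int_\Omega\rho(X)\,\tr C(G)\,\det\nabla X\,d\xi=\cE_\rho(X).
\end{equation}
Let $X^s=X+s\,\psi\circ X$, with $\psi$ smooth and periodic.
Differentiate $h^{-2}\cH(X^s|_{\Lambda_N})$ in $s$
using~\eqref{eq:descent}, integrate in $s$, and let $N\to\infty$. We
obtain
\begin{equation}\label{eq:firstvar}
 \frac d{ds}\Big|_{s=0}\cE_\rho(X^s)=-2\int_\Omega\rho\,v\cdot\psi\,dx .
\end{equation}
The corresponding variation of $Z$ is $-\nabla Z\,\psi$, and an
integration by parts gives~\eqref{eq:EL}.

The Voronoi cell has the least second moment among fundamental domains
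of its lattice. For any matrix $B$, therefore,
\[
 \tr C((I+sB)G)\le\frac1J\int_{V(G)}|(I+sB)z|^2dz ,
\]
with equality at $s=0$. Both sides thus have derivative $2C:B$ at $s=0$.
Differentiating~\eqref{eq:lag} shows that the left side
of~\eqref{eq:firstvar} equals
$\int(\tr C\,\dv(\rho\psi)+2\rho\,C:\nabla\psi)\,dx$. This
gives~\eqref{eq:law}.

For~\eqref{eq:LH} we may scale so that $\det G=1$. Take $A=G$, $\rho=1$
and $X=\id+s\,w\cos(k\cdot\xi)$ with $k\in2\pi\Z^d$. To first order in
$s$,
\[
 v=-s\,L_G(k)w\cos(k\cdot x),\qquad
 \nabla Z=G^{-1}+s\,G^{-1}wk^\top\sin(k\cdot x).
\]
Insert these in~\eqref{eq:EL} and take the inner product with $w$. This
proves~\eqref{eq:LH} for $k\in2\pi\Z^d$, and hence for all $k$ by
homogeneity and continuity.\qed

\subsection{Proof of Lemma~\ref{lem:reg}}

\emph{Constant coefficients.} Let $G$ range over a compact set of stable
matrices, and for periodic $w$ and $f$ let
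\[
 w^+=w+h^2\Big(\sum_eS_e(G)\Delta_ew+f\Big).
\]
The symbol of $h^2\Delta_e$ is $\cos(hk\cdot A_Ne)-1$. By stability and
Lemma~\ref{lem:symbol}, the linear part acts on $\widehat w(k)$ by a
symmetric matrix between $0$ and $(1-ch^2\lambda(k))I$, for a uniform
$c>0$. For $\lambda(k)>0$, convexity of the square gives
\[
 |\widehat w^+|^2\le(1-ch^2\lambda)|\widehat w|^2
 +\frac{h^2}{c\lambda}|\widehat f|^2 .
\]
Multiplying by $\lambda$ and summing,
\begin{equation}\label{eq:onestep}
 |w^+|_1^2\le|w|_1^2-ch^2|w|_2^2+c^{-1}h^2|f|_0^2 .
\end{equation}

\emph{Differencing the scheme.} Let $\y\in\cU_N(\cX,\eta_0)$, so that
$D\y$ and $D^2\y$ are bounded. In the pointwise bounds below, right
sides are summed over a bounded number of neighboring labels. If $a$
denotes $a_e(h,\y,D\y)$ or $b(h,\y,D\y)$, then
\[
 |Da|\lesssim1,\qquad|D^2a|\lesssim1+|D^3\y|,\qquad
 |D^3a|\lesssim1+|D^3\y|+|D^4\y| .
\]
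To see this, interpolate $(\y,D\y)$ multi-affinely on the stencil of the
difference, and write the difference as the average of a mixed
derivative. The usual chain rule then applies.

Let $w$ be a third difference of $\y$, and let $w^+$ be the same
difference of $\T\y$. The discrete product rule in~\eqref{eq:scheme}
gives
\[
 w^+=w+h^2\Big(\sum_ea_e\Delta_ew+f\Big),\qquad
 |f|\lesssim1+|D^3\y|^2+|D^4\y| .
\]
For a periodic scalar $u$, summation by parts gives
$\sum(D_eu)^4=\sum u\,D_{-e}\big((D_eu)^3\big)$. By the Cauchy--Schwarz
inequality, $|(D_eu)^2|_0\lesssim\|u\|_\infty|u|_2$. Applying this to
the components of $D^2\y$, we get $|f|_0\lesssim1+|\y|_4$.

\emph{Localization.} Fix $\varepsilon>0$. Choose a smooth partition of
unity $(\chi_j)$ on $\Omega$ with small supports, take $\eta_0$ small,
and take $N$ large. By Lemma~\ref{lem:local}, for each
$\y\in\cU_N(\cX,\eta_0)$ there are then matrices $G_j$, in a fixed
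compact set of stable matrices, with $|a_e-S_e(G_j)|\le\varepsilon$ on
the support of $\chi_j$. The $G_j$ depend on $\y$, but the partition
does not.

We have $\chi_j\Delta_ew-\Delta_e(\chi_jw)=O(|w|+|Dw|)$, and
$|\y|_3\lesssim|\y|_4$ by~\eqref{eq:fourier}. So $w_j=\chi_jw$ obeys the
constant-coefficient scheme with matrix $G_j$ and a source satisfying
\[
 |f_j|_0\le|\cR|\,\varepsilon\,|w_j|_2+O(1+|\y|_4).
\]
Choose $\varepsilon$ with $2|\cR|^2\varepsilon^2/c\le c/2$. Let
$Y=\sum|w_j|_1^2$ and $Y'=\sum|w_j|_2^2$, where the sums run over all
$j$ and all third differences. Then~\eqref{eq:onestep} gives
\[
 Y^+\le Y-\tfrac c2h^2Y'+h^2\,O(1+|\y|_4^2).
\]
Since $\sum_j\chi_j=1$, we have $Y\asymp|\y|_4^2$ and
$Y'\gtrsim|\y|_5^2$. By~\eqref{eq:fourier}, for every $\alpha>0$,
\[
 |\y|_4^2\le\alpha|\y|_5^2+\alpha^{-2}|\y|_2^2 ,
\]
and $|\y|_2$ is bounded. Taking $\alpha$ small yields
$Y^+\le(1-h^2)Y+O(h^2)$. Iterating this inequality proves the estimate.
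For a fixed point, let $n\to\infty$.\qed

\subsection{Proof of Lemma~\ref{lem:plane}}

The lattice triangles of $G_r$ are acute because $r>1/2$, so $G_r$ is
generic. Up to rotation, a nearby lattice is generated by $(a,sb)$ and
$(0,b)$, with $(a,b,s)$ near $(r,1,\frac12)$. Since $a^2>b^2/3$, each
point of the strip $0\le x_1\le a$ has its nearest lattice point on one
of the two bounding rows. Let $\delta_0(x_2)$ and $\delta_1(x_2)$ be the
vertical distances to the nearest points of these rows. Then
\[
 \frac1a\int_0^a\min\{x_1^2+\delta_0^2,\,(a-x_1)^2+\delta_1^2\}\,dx_1
 =\frac{a^2}{12}+\frac{\delta_0^2+\delta_1^2}2
 -\frac{(\delta_1^2-\delta_0^2)^2}{4a^2}.
\]
Each $\delta_i^2$ has mean $b^2/12$. The function
$\delta_1^2-\delta_0^2$ oscillates linearly between $\pm s(1-s)b^2$.
Averaging in $x_2$ gives
\[
 12\tr C=a^2+b^2-s^2(1-s)^2b^4/a^2 .
\]

For the lattice $(I+E)^{-1}G_r\Z^2$, put $q=(1+E_{11})^2+E_{12}^2$ and
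$\vartheta=\det(I+E)$. Its parameters are $a^2=r^2/q$,
$b^2=q/\vartheta^2$ and $s=\frac12-\tau$, where
\[
 \tau=\frac rq\big((1+E_{11})E_{21}+E_{12}(1+E_{22})\big).
\]
Therefore
\[
 12\,\Phi\big(G_r^{-1}(I+E)\big)=\frac{r^2}q+\frac q{\vartheta^2}
 -\beta\,\frac{q^3}{\vartheta^4}\,(1-4\tau^2)^2 ,
\]
and expansion to second order gives the stated formula.

Put $R=r^2\in[\frac12,\frac54]$. The form
$Q_r+\frac{12}5(R+\beta)\det$ is the sum of
\[
 (3R-\beta)E_{11}^2+\Big(\frac{12R}5+\frac{13}{20R}\Big)E_{11}E_{22}
 +(3-10\beta)E_{22}^2
\]
and $\frac12f_1E_{12}^2+f_2E_{12}E_{21}+\frac12E_{21}^2$, where
\[
 f_1=3-2R-\frac3{8R},\qquad f_2=3-\frac{12R}5-\frac2{5R}.
\]
The first form is positive definite if
\[
 \frac{12R}5+\frac{13}{20R}<2\sqrt{(3R-\beta)(3-10\beta)} .
\]
The left side is convex in $R$. The right side is concave, being twice
the geometric mean of two positive concave functions. It suffices to
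check the endpoints, where the inequality reads $5/2<\sqrt{77/8}$ and
$88/25<\sqrt{37}$.

The second form is positive definite if $f_2^2<f_1$. Both functions are
strictly decreasing on the interval, with values
\[
\begin{array}{c|cccc}
 R&1/2&3/4&1&5/4\\\hline
 f_1&5/4&1&5/8&1/5\\
 f_2&1&2/3&1/5&-8/25
\end{array}
\]
On the first subinterval $f_2^2\le1\le f_1$, and the two equalities
never hold together. On the second, $f_2^2\le\frac49<\frac58\le f_1$. On
the third, $f_2^2\le\frac{64}{625}<\frac15\le f_1$.

By~\eqref{eq:LH}, $12\,w\cdot L(k)w=Q_r(wk^\top)$. This is positive for
$w,k\ne0$, because $\det(wk^\top)=0$. Lemma~\ref{lem:symbol} then gives
stability. For $R=3/4$ we find
$Q_r(wk^\top)=\frac12|k|^2|w|^2+\frac53(k\cdot w)^2$ and $\tr C=5/36$,
and $C$ is a multiple of $I$ by symmetry.\qed

\subsection{Proof of Lemma~\ref{lem:bcc}}

The Voronoi cell is $\{|z_i|\le1,\ \sum_i|z_i|\le\frac32\}$, with $J=4$.
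Its vertices are the permutations of $(0,\pm\frac12,\pm1)$, and each has
exactly four nearest lattice points. So the lattice is generic.

The eight vectors $g=(\pm1,\pm1,\pm1)$ give regular hexagonal facets of
area $3\sqrt3/4$, with variance $5/48$ in each tangential direction. The
six vectors of length $2$ give square facets of area $1/2$, with
tangential variance $1/24$. By~\eqref{eq:Se}, the two types have
\[
 S=\frac1{256}\Big(41\frac{gg^\top}{|g|^2}-5I\Big)
 \qquad\text{and}\qquad
 S=\frac1{384}\Big(25\frac{gg^\top}{|g|^2}-I\Big).
\]
Summing over the cones on the facets gives
$\int_V|z|^2=\frac15(9\cdot\frac{23}{24}+3\cdot\frac{13}{12})=\frac{19}8$.
By cubic symmetry, $C=\frac{19}{96}I$.

Let $c_i=\cos k_i$, $s_i=\sin k_i$, $p=1-c_1c_2c_3\in[0,2]$ and
$q=\sum_is_i^2$. The arithmetic--geometric mean inequality gives
$q\le3p$. Let $F$ have zero diagonal and entries $F_{ij}=s_is_jc_l$ for
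$\{i,j,l\}=\{1,2,3\}$, and put $B=F+\diag(s_i^2)$. Summation over the
eight short vectors gives
\[
 \sum_g\big(1-\cos(k\cdot g)\big)=8p,\qquad
 \sum_g\big(1-\cos(k\cdot g)\big)gg^\top=8(pI+F).
\]
In particular $pI+F\ge0$. Adding the six long vectors, we obtain
\begin{align*}
 96\,\widehat L(k)&=(26p-q)I+41F+25\diag(s_i^2)\\
 &=16\,(pI+F)+25\,\big(B+\tfrac p4I\big)+\big(\tfrac{15}4p-q\big)I .
\end{align*}

We claim that $B+\frac p4I\ge0$. With $u=s_1^2s_2^2s_3^2\le q^3/27$,
\[
 \det(B+xI)=x^3+qx^2+3ux+u(q-2p).
\]
This is strictly increasing for $x\ge0$, so it suffices to show that it
is nonnegative at $x=p/4$. Its value there is at least
$qp^2/16-u(\frac54p-q)$. If $q\ge\frac54p$ we are done. Otherwise,
\[
 u\big(\tfrac54p-q\big)\le\frac q{27}\,q^2\big(\tfrac54p-q\big)
 \le\frac{4q}{729}\big(\tfrac54p\big)^3\le\frac{qp^2}{16},
\]
where the last step uses $p\le2$. This proves the claim.

It follows that $96\,\widehat L(k)\ge\frac34pI$. The sum of
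$1-\cos(k\cdot g)$ over all fourteen vectors is $8p+4q\le20p$, so the
lattice is stable. The formula for $L(k)$ is the second-order expansion
of $\widehat L$ at $k=0$. Its lower bound follows from
\[
 \sum_ik_i^2w_i^2\le\big|\tfrac12(kw^\top+wk^\top)\big|^2
 =\tfrac12\big(|k|^2|w|^2+(k\cdot w)^2\big),
\]
where the matrix norm is the Frobenius norm.\qed

\end{document}
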